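\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}

\allowdisplaybreaks

\def\A{\mathcal{A}}
\def\Pn{\mathcal{P}_n}
\def\hL{\mathcal{L}_D}
\def\hF{\mathcal{F}_D}
\def\E{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Kraft Thresholds for Fix-Free Codes with Long Codewords, and the Maximum Minimum Expected Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code is fix-free if no codeword is a prefix or a suffix of another. Consider lists of codeword lengths lying between $m$ and $\rho m$, where $1<\rho\leq 2$, over an alphabet of any size $D\geq 2$. We prove that every such list with Kraft sum at most $\frac12+2^{-\rho}-o(1)$, as $m\to\infty$, belongs to a fix-free code. The constant $\frac12+2^{-\rho}$ is the best possible for $\rho=2,\frac32,\frac43,\ldots$. Thus the constant in the $3/4$ conjecture is the first of a sequence of sharp asymptotic thresholds that increases to $1$. For fixed $D$, we then find the largest value of the minimum expected length of a fix-free code over all sources with $n$ symbols, up to an error $O(\log\log n/\log^2 n)$. For $n>D$, we decide exactly when the uniform distribution is the only point of maximum. We also show that the gap between optimal fix-free codes and Huffman codes tends to zero for long blocks of a memoryless source, and on average over all sources with $n$ symbols as $n\to\infty$.
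\end{abstract}

\section{Introduction to the Problem}
A prefix code can be decoded instantaneously from left to right. This paper asks how much compression is lost if the same is required from right to left.

We first fix the terminology. Let $\A=\{0,1,\ldots,D-1\}$ with $D\geq 2$. A set of nonempty words over $\A$ is a \emph{fix-free code} if none of them is a proper prefix or a proper suffix of another. A list of lengths $l_1,\ldots,l_n$ is \emph{realizable} if it is the list of codeword lengths of a fix-free code. Its \emph{mass} $\kappa_l$ at length $l$ is $D^{-l}$ times the number of entries equal to $l$, and its \emph{Kraft sum} is $K=\sum_l\kappa_l$. Logarithms written as $\log$ are to the base $2$.

Let $\Pn$ denote the set of probability mass functions (PMFs) with $n$ positive entries, and let $U_n$ be the uniform PMF. For $P\in\Pn$, write $\hL(P)$ and $\hF(P)$ for the least expected length of a prefix code and of a fix-free code, respectively. A PMF at which such a function is largest is a \emph{point of maximum} for it.

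For prefix codes, the Kraft inequality says which lengths are available, and the Huffman algorithm \cite{Huffman} computes $\hL$. Hwang's work \cite{Hwang} shows that $U_n$ is a point of maximum for $\hL$, and Manickam \cite{Manickam} determined all the points of maximum. The argument in \cite{Manickam} starts from an optimal code for $U_n$. For fix-free codes this first step is already an obstacle, since it requires us to know which lists with Kraft sum close to $1$ are realizable.

Ahlswede, Balkenhol and Khachatrian \cite{ABK} proved that $K\leq 1/2$ is sufficient for realizability. They conjectured that $K\leq 3/4$ is sufficient, and showed that no larger constant works. Harada and Kobayashi \cite{HK} extended these results from $D=2$ to all $D$, and proved the conjecture for two distinct lengths. For $D=2$, Yekhanin \cite{Yekhanin} proved that $K\leq 5/8$ is sufficient, and Congero and Zeger \cite{CZ} proved the conjecture for three distinct lengths. A survey is given in \cite{Schnettler}. Conditions of this kind bound $\hF-\hL$ only by a constant. For example, Zahabi and Khosravifard \cite{ZK} showed that, for $D=2$, this difference is below $0.21$ on average over sources.

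The examples that limit the constant to $3/4$ use two lengths whose ratio is at least $2$. For the uniform source, and for long blocks of a memoryless source, the lengths that matter have a ratio close to $1$. Let us therefore define the \emph{Kraft threshold} $\gamma_D(m,M)$ as the smallest Kraft sum of a list that has all its entries in $[m,M]$ and is not realizable. Our main result (Theorem~\ref{thm:threshold}) is that, for large $m$ and $m<M\leq 2m$,
\begin{equation*}
\gamma_D(m,M)\geq \frac12+2^{-M/m}-O\Big(\frac{(M-m)\log m}{m^2}\Big),
\end{equation*}
and that this is tight up to the error term whenever $M-m$ divides $m$. There is no restriction on the number of distinct lengths. For $M/m=2,\frac32,\frac43$, the limiting thresholds are $0.75$, $0.8535\ldots$ and $0.8968\ldots$. To our knowledge, the dependence of the threshold on $M/m$ has not been found before.

Section~\ref{sec:construction} constructs the codes, and Section~\ref{sec:converse} proves the converse bounds. In Section~\ref{sec:max} we find the maximum of $\hF$ to second order and decide when it is attained only at $U_n$. Section~\ref{sec:penalty} shows that $\hF-\hL$ tends to zero for block sources and for random sources.

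\section{Constructing Fix-Free Codes}\label{sec:construction}
We first let the letters be real numbers in $[0,1]$. A \emph{continuous code} is a family of Borel sets $C_l\subseteq[0,1]^l$, $m\leq l\leq M$, whose union is fix-free. Its \emph{mass} at length $l$ is the volume of $C_l$. Every word counts as a prefix and as a suffix of itself.

We give two constructions. The first assigns short lengths to words that contain a large letter. The second assigns short lengths to words that contain no large letter. We then show that at least one of the two succeeds, and transfer the result to $\A$.

\subsection{Two Constructions}
Let $1\leq m\leq M$, and let $\kappa_m,\ldots,\kappa_M\geq 0$ have sum $K\leq 1$. Put $K_l=\kappa_m+\cdots+\kappa_l$, and define
\begin{align}
a_m&=1-\kappa_m, & a_{l+1}&=a_l^{1+1/l}-\kappa_{l+1},\label{eq:a}\\
b_m&=\kappa_m, & b_{l+1}&=b_l^{1+1/l}+\kappa_{l+1}.\label{eq:b}
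\end{align}
The recursion (\ref{eq:a}) is stopped at its first negative term, if it has one.

\begin{lemma}\label{lemma:A}
If $a_m,\ldots,a_M\geq 0$, then there is a continuous code with masses $\kappa_m,\ldots,\kappa_M$.
\end{lemma}
\begin{proof}
Put $y_{m-1}=1$ and $y_l=a_l^{1/l}$ for $l\geq m$. By (\ref{eq:a}), we have $y_{l-1}^l-y_l^l=\kappa_l$, so the $y_l$ are non-increasing. Let $C_l$ consist of the words of length $l$ whose largest letter lies in $(y_l,y_{l-1}]$. Its volume is $\kappa_l$. If $m\leq j<l$, all the letters of a word in $C_l$ are at most $y_j$, whereas each word in $C_j$ has a letter exceeding $y_j$. Hence the code is fix-free.
\end{proof}

The second construction adds codewords in order of length, as in \cite{ABK}. It keeps room for later codewords by making many words have both a prefix and a suffix in the code.

\begin{lemma}\label{lemma:B}
If $b_M\geq 2K-1$, then there is a continuous code with masses $\kappa_m,\ldots,\kappa_M$.
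\end{lemma}
\begin{proof}
By induction, $0\leq b_l\leq K_l\leq 1$. It follows from (\ref{eq:b}) that $2K_l-b_l$ is non-decreasing in $l$. Hence
\begin{equation}
b_l\geq 2K_l-1\quad\text{for } m\leq l\leq M.\label{eq:room}
\end{equation}

For each $l$, we construct a continuous code $C_m,\ldots,C_l$ with masses $\kappa_m,\ldots,\kappa_l$, and a number $y_l\in[0,1]$, such that:\\
(P1) All the letters of all the codewords are at most $y_l$.\\
(P2) We have $2v_l-y_l^l\geq b_l$, where $v_l=\sum_{j=m}^{l}\kappa_jy_l^{l-j}$.\\
Under (P1), $v_l$ is the volume of the set of words in $[0,y_l]^l$ that have a prefix in the code. It is also the volume of the set of those that have a suffix in the code. For $l=m$, take $y_m=\kappa_m^{1/m}$ and $C_m=[0,y_m]^m$.

Suppose that stage $l<M$ is complete, and write $y=y_l$. Since $v_l\leq y^l$, (P2) gives $y\geq b_l^{1/l}$. Let $B$ be the set of words in $[0,y]^{l+1}$ that have both a prefix and a suffix in the current code. Each of these two conditions holds on a volume $yv_l$, so
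\begin{equation}
\operatorname{vol}(B)\geq 2yv_l-y^{l+1}\geq yb_l\geq b_l^{1+1/l}.\label{eq:both}
\end{equation}
Call a word in $[0,1]^{l+1}$ \emph{free} if it has neither a prefix nor a suffix in the current code. By inclusion--exclusion, (\ref{eq:both}) and (\ref{eq:room}), the free words have volume at least
\begin{align*}
1-2K_l+b_l^{1+1/l}&=1-2K_{l+1}+b_{l+1}+\kappa_{l+1}\\
&\geq\kappa_{l+1}.
\end{align*}
We will choose $C_{l+1}$ among the free words, so that the code stays fix-free. There are two cases.

i) Suppose that the free words in $[0,y]^{l+1}$ have volume at least $\kappa_{l+1}$. Let $C_{l+1}$ be a Borel set of such words with volume $\kappa_{l+1}$, and put $y_{l+1}=y$. Then (P1) holds. Also $v_{l+1}=yv_l+\kappa_{l+1}$, so (\ref{eq:both}) gives
$$2v_{l+1}-y^{l+1}\geq b_l^{1+1/l}+2\kappa_{l+1}\geq b_{l+1}.$$

ii) Otherwise, by continuity, there is a $y_{l+1}\in(y,1]$ such that the free words in $[0,y_{l+1}]^{l+1}$ have volume exactly $\kappa_{l+1}$. Let $C_{l+1}$ consist of all of them. Then (P1) holds, and every word of this cube has a prefix or a suffix in the enlarged code. Therefore $2v_{l+1}-y_{l+1}^{l+1}$ equals the volume of the set of words in the cube that have both. This set contains the disjoint sets $B$ and $C_{l+1}$, so its volume is at least $b_{l+1}$.

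Thus (P2) holds in both cases, and the induction is complete.
\end{proof}

\begin{thm}\label{thm:continuous}
Let $1\leq m\leq M$. If $\kappa_m,\ldots,\kappa_M\geq0$ have sum $K\leq\frac12+2^{-M/m}$, then they are the masses of a continuous code.
\end{thm}
\begin{proof}
If no $a_l$ is negative, apply Lemma~\ref{lemma:A}. Otherwise let $a_j$ be the first negative term. We claim that
$$\frac{a_l+b_l}{2}\geq 2^{-l/m}\quad\text{for } m\leq l\leq j.$$
There is equality at $l=m$. For $l<j$, the term $\kappa_{l+1}$ cancels when (\ref{eq:a}) and (\ref{eq:b}) are added, and convexity gives
$$\frac{a_{l+1}+b_{l+1}}{2}\geq\Big(\frac{a_l+b_l}{2}\Big)^{1+1/l}.$$
This proves the claim. As $a_j<0$, we get $b_j>2^{1-j/m}$. Now (\ref{eq:b}) yields
$$b_M\geq b_j^{M/j}\geq 2^{M/j-M/m}\geq 2^{1-M/m}\geq 2K-1,$$
and Lemma~\ref{lemma:B} applies.
\end{proof}

For two consecutive lengths we will need a finer statement. For an integer $k\geq1$ and $\alpha\in[0,1]$, define
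$$J_k(\alpha)=\beta\,(1-\beta^{1/k}),\quad\text{where }\beta=\max(\alpha,1-\alpha).$$

\begin{remark}\label{rem:two}
There is a continuous code with masses $\alpha$ and $\kappa$ at lengths $k$ and $k+1$ whenever $K=\alpha+\kappa\leq 1-J_k(\alpha)$. Indeed, if $\alpha\leq 1/2$, then $a_{k+1}=1-K-J_k(\alpha)\geq0$. If $\alpha\geq1/2$, then $b_{k+1}=K-J_k(\alpha)\geq 2K-1$.
\end{remark}

\subsection{Passing to a Finite Alphabet}
We simulate a real letter by a random label attached to a short subword. Using the extreme label in a window is the idea behind winnowing \cite{SWA}. Feldmann et al.\ \cite{FMMT} classified words by the presence of a given subword in order to bisect de Bruijn graphs. Their problem corresponds to fix-free codes with two consecutive lengths and $\kappa_m=1/2$.

\begin{lemma}\label{lemma:transfer}
Let $t=\lfloor\log_D(8M^7)\rfloor$, and suppose that $t<m\leq M$. Let a continuous code have mass $\mu_l$ at length $l-t$, for $m\leq l\leq M$. Then there is a fix-free code over $\A$ whose mass at each length $l\in[m,M]$ is at least $\mu_l-1/(2M^2)$.
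\end{lemma}
\begin{proof}
Give the words in $\A^{t+1}$ independent labels, uniform on $[0,1]$. For $w\in\A^l$, let $\phi(w)\in[0,1]^{l-t}$ list the labels of its subwords of length $t+1$ from left to right. Take as codewords of length $l$ all $w\in\A^l$ with $\phi(w)\in C_{l-t}$. The map $\phi$ preserves proper prefixes and proper suffixes, so this code is fix-free. Let $Z_l$ be its mass at length $l$.

Choose $w,w'\in\A^l$ uniformly, independently of each other and of the labels. Let $I$ and $I'$ be the indicators that they are codewords. Then
$$\E(Z_l-\mu_l)^2=\E[(I-\mu_l)(I'-\mu_l)].$$
Condition on $w$ and $w'$. If their $2(l-t)$ subwords of length $t+1$ are all distinct, then $\phi(w)$ and $\phi(w')$ are independent and uniform, and the conditional expectation is $0$. Otherwise it is at most $1$. Subwords at two given distinct places agree with probability $D^{-t-1}$, whether or not they overlap. Hence
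$$\E\sum_{l=m}^M(Z_l-\mu_l)^2\leq M\binom{2M}{2}D^{-t-1}\leq\frac{1}{4M^4}.$$
Some labeling therefore has $|Z_l-\mu_l|\leq 1/(2M^2)$ for every $l$.
\end{proof}

\begin{thm}\label{thm:sufficient}
Let $t=\lfloor\log_D(8M^7)\rfloor$, and suppose that $t<m<M$. A list of lengths in $[m,M]$ is realizable if
$$K\leq\frac12+2^{-(M-t)/(m-t)}-\frac{M-m}{M^2}.$$
\end{thm}
\begin{proof}
Put $\mu_l=\kappa_l+1/(2M^2)$. Since $M-m+1\leq 2(M-m)$, Theorem~\ref{thm:continuous} gives a continuous code with mass $\mu_l$ at length $l-t$. Apply Lemma~\ref{lemma:transfer} and discard the surplus codewords.
\end{proof}

\section{Limits on the Kraft Sum}\label{sec:converse}
The converse bounds rest on the fact that a function of a sliding window of independent letters must change its value fairly often.

We first note some properties of $J_k$. On $[1/2,1]$, the function $\beta-\beta^{1+1/k}$ is concave. Its derivative lies in $[-1/k,0]$ there, because $(1+1/k)^k\geq2$. Extend $J_k$ to $\mathbb{R}$ with period $1$. Then $J_k(x)$ is a concave non-decreasing function of the distance from $x$ to the nearest integer, and it vanishes when this distance is $0$. It follows that
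\begin{gather}
|J_k(x)-J_k(y)|\leq|x-y|/k,\label{eq:lip}\\
J_k(x+y)\leq J_k(x)+J_k(y).\label{eq:sub}
\end{gather}

The case $k=2$ of the next lemma is due to Gandolfi, Keane and de Valk \cite{GKV}. The first half of our proof is the usual induction for the Lov\'asz local lemma along a line; compare Shearer \cite{Shearer}.

\begin{lemma}\label{lemma:switch}
Let $(\xi_i)_{i\in\mathbb{Z}}$ be a stationary $\{0,1\}$-valued sequence in which $(\xi_i)_{i\leq0}$ is independent of $(\xi_i)_{i\geq k}$. If $\Pr(\xi_0=1)=\alpha$, then
$$\Pr(\xi_0=1,\,\xi_1=0)\geq J_k(\alpha).$$
\end{lemma}
\begin{proof}
Call the left side $r$, and suppose that $r<\beta(1-\beta^{1/k})$. By continuity, there is a $z\in(\beta^{1/k},1)$ with $r\leq z^k(1-z)$.

Let $E_i$ be the event $\{\xi_{i-1}=1,\xi_i=0\}$. Let $q_i$ be the probability that none of $E_1,\ldots,E_i$ occurs, with $q_i=1$ for $i\leq0$. As $E_i$ is independent of $(E_j)_{j\leq i-k-1}$, we have
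$$q_i\geq q_{i-1}-r\,q_{i-k-1}.$$
We claim that $q_i\geq zq_{i-1}$ for all $i$. This is clear for $i\leq 0$. If it holds for all smaller indices, then $q_{i-k-1}\leq z^{-k}q_{i-1}$, and so $q_i\geq(1-rz^{-k})q_{i-1}\geq zq_{i-1}$. Thus $q_{Nk}\geq z^{Nk}$ for every $N\geq 1$.

If none of $E_1,\ldots,E_{Nk}$ occurs, then $\xi_0\leq\xi_k\leq\cdots\leq\xi_{Nk}$. These $N+1$ variables are independent, and there are $N+2$ non-decreasing patterns. Hence
$$z^{Nk}\leq(N+2)\beta^{N+1}.$$
This fails for large $N$, since $z^k>\beta$.
\end{proof}

In the rest of this section, $(x_i)_{i\in\mathbb{Z}}$ is a sequence of independent uniform letters from $\A$.

\begin{lemma}\label{lemma:twolengths}
If a fix-free code has all its lengths in $\{m,M\}$, where $m<M$, then $K\leq1-J_k(\kappa_m)$ with $k=\lceil m/(M-m)\rceil$.
\end{lemma}
\begin{proof}
Put $h=M-m$, and let $\xi_i$ indicate that $x_{ih+1}\cdots x_{ih+m}$ is a codeword. Since $kh\geq m$, Lemma~\ref{lemma:switch} applies with $\alpha=\kappa_m$. The word $x_1\cdots x_M$ can be a codeword only if $\xi_0=\xi_1=0$. Therefore
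$$\kappa_M\leq\Pr(\xi_1=0)-\Pr(\xi_0=1,\xi_1=0),$$
which is at most $1-\kappa_m-J_k(\kappa_m)$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:threshold}
There are absolute constants $C$ and $m_0$ such that, for all $D\geq 2$, $m\geq m_0$ and $m<M\leq2m$,
\begin{align}
\gamma_D(m,M)&>\frac12+2^{-M/m}-\frac{C(M-m)\log m}{m^2},\label{eq:lower}\\
\gamma_D(m,M)&\leq\frac12+2^{-1-1/k}+D^{-m},\label{eq:upper}
\end{align}
where $k=\lceil m/(M-m)\rceil$. In particular, as $m\to\infty$:\\
i) If $M/m=1+1/k$ for a fixed integer $k\geq1$, then
$$\gamma_D(m,M)\to\frac12+2^{-M/m}.$$
ii) If $1\leq M-m=o(m)$, then
$$1-\gamma_D(m,M)=\Big(\frac{\ln2}{2}+o(1)\Big)\frac{M-m}{m}.$$
\end{thm}
\begin{proof}
In Theorem~\ref{thm:sufficient} we have $t=O(\log m)$ uniformly in $D$, and
$$\frac{M-t}{m-t}-\frac Mm=\frac{(M-m)t}{m(m-t)}.$$
This gives (\ref{eq:lower}).

For (\ref{eq:upper}), start a list with $\lfloor D^m/2\rfloor$ entries equal to $m$, so that $|\kappa_m-1/2|\leq D^{-m}/2$. Add entries equal to $M$ until the Kraft sum first exceeds $1-J_k(\kappa_m)$. By Lemma~\ref{lemma:twolengths}, the list is not realizable. By (\ref{eq:lip}), its Kraft sum is at most $1-J_k(1/2)+D^{-m}/2+D^{-M}$. Since $1-J_k(1/2)=\frac12+2^{-1-1/k}$, we get (\ref{eq:upper}).

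Part i) is immediate. For part ii), note that $1/k\sim(M-m)/m$, and that $\frac12-2^{-1-x}\sim(x\ln 2)/2$ as $x\to0$.
\end{proof}

An optimal code for $U_n$ need not have just two lengths, so we also require a converse for general lists. It is classical that a finite fix-free code with $K=1$ has an integer value of $\sum_l l\kappa_l$; see \cite[Chapter~6]{BPR}. The following theorem measures the loss in the Kraft sum when this integrality fails. The count used in its proof is a form of the indicator of a bifix code described there.

\begin{thm}\label{thm:necessary}
If all the lengths of a fix-free code are at most $M$, where $M\geq 2$, then
$$K+J_{M-1}\Big(\sum_l(M-l)\kappa_l\Big)\leq1.$$
\end{thm}
\begin{proof}
Let $N_i$ be the number of occurrences of codewords as subwords of $x_{i+1}\cdots x_{i+M-1}$. Then $\E N_0=\sum_l(M-l)\kappa_l$. Let $I_p$ and $I_s$ indicate that $x_1\cdots x_M$ has a prefix and a suffix in the code, respectively. Counting the occurrences in $x_1\cdots x_M$ in two ways gives $N_0+I_s=N_1+I_p$. Hence $\max(N_0-N_1,0)\leq1-I_s$. As $\E I_s=K$, we get
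\begin{align*}
1-K&\geq\sum_{j\geq1}\Pr(N_0\geq j>N_1)\\
&\geq\sum_{j\geq1}J_{M-1}\big(\Pr(N_0\geq j)\big)\geq J_{M-1}(\E N_0).
\end{align*}
The second inequality is Lemma~\ref{lemma:switch} for the indicators of $\{N_i\geq j\}$, and the third follows from (\ref{eq:sub}).
\end{proof}

\section{Points of Maximum}\label{sec:max}
Let $p_1\geq\cdots\geq p_n$ be the entries of $P\in\Pn$, and let $l_1\leq\cdots\leq l_n$ be the lengths of an optimal fix-free code for $U_n$. Following \cite{Hwang,Manickam}, let us use this code for $P$. We obtain
\begin{align}
\hF(U_n)-\hF(P)&\geq\frac1n\sum_il_i-\sum_ip_il_i\notag\\
&=\frac1n\sum_{i<j}(p_i-p_j)(l_j-l_i)\geq0.\label{eq:cheb}
\end{align}
So $U_n$ is a point of maximum for $\hF$. We first find the maximum value, and then ask whether it is attained elsewhere.

\begin{thm}\label{thm:value}
Fix $D\geq2$. For $D^m\leq n<D^{m+1}$, put
$$\alpha=\frac{D-nD^{-m}}{D-1},\qquad c=\frac{D^{m+1}}{(D-1)n},$$
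and $\beta=\max(\alpha,1-\alpha)$. Then, as $n\to\infty$,
$$\max_{P\in\Pn}\hF(P)=\hL(U_n)+\frac{c\,\beta\ln(1/\beta)}{m}+O\Big(\frac{\log m}{m^2}\Big),$$
where the implied constant depends only on $D$.
\end{thm}
\begin{proof}
Note that $0<\alpha\leq1$ and $1/(D-1)<c\leq 2$. Define
$$g(j)=j-\frac{D}{D-1}(1-D^{-j}),$$
and put
$$s(j)=\frac{D-1}{D}D^jg(j)=1+D^j\Big(\frac{j(D-1)}{D}-1\Big).$$
Average the identity $l=m+\frac{D}{D-1}(1-D^{m-l})+g(l-m)$ over a list of $n$ lengths. This gives
\begin{equation}
\frac1n\sum_il_i=\Lambda+c\Delta,\label{eq:mean}
\end{equation}
where $\Lambda=m+1-\alpha D^m/n$ and
$$\Delta=1-K+\sum_ls(l-m)\kappa_l.$$
A Huffman code for $U_n$ has $\lfloor\alpha D^m\rfloor$ words of length $m$, and its other words have length $m+1$ \cite{Manickam}. Thus $\hL(U_n)=\Lambda+O(1/n)$. Moreover,
\begin{equation}
J_k(\alpha)=\frac{\beta\ln(1/\beta)}{m}+O\Big(\frac{\log m}{m^2}\Big)\label{eq:Jasym}
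\end{equation}
whenever $k=m+O(\log m)$. It remains to show that the least $\Delta$ of a realizable list has the form on the right of (\ref{eq:Jasym}). We take $m$ to be large.

\emph{Upper bound.} Let $M=m+1$, let $t$ be as in Lemma~\ref{lemma:transfer}, and put $\eta=1/(2M^2)$ and $\delta=J_{m-t}(\alpha)+3/m^2$. Consider the list with
$$n_0=\max\Big(0,\Big\lfloor D^m\Big(\alpha-\frac{D\delta}{D-1}\Big)\Big\rfloor\Big)$$
entries equal to $m$ and $n-n_0$ entries equal to $m+1$. Since $s(0)=s(1)=0$, it has
$$\Delta=1-K=\frac{D-1}{D}(\alpha-\kappa_m)\leq\delta+D^{-m}.$$
If $n_0=0$, the list has a single length and is realizable. If $n_0>0$, then $1-K\geq\delta$ and $|\kappa_m+\eta-\alpha|\leq2\delta+D^{-m}+\eta$. By (\ref{eq:lip}), we have $J_{m-t}(\alpha)\leq1/(2(m-t))$, and hence
\begin{align*}
J_{m-t}(\kappa_m+\eta)&\leq J_{m-t}(\alpha)+2/m^2\\
&\leq1-K-2\eta.
\end{align*}
Remark~\ref{rem:two} now provides a continuous code with masses $\kappa_m+\eta$ and $\kappa_{m+1}+\eta$ at lengths $m-t$ and $m+1-t$. By Lemma~\ref{lemma:transfer}, the list is realizable. With (\ref{eq:Jasym}), this proves the upper bound.

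\emph{Lower bound.} Take an optimal fix-free code for $U_n$. By the upper bound, it has $\Delta=O(1/m)$. The function $g$ is strictly convex with $g(0)=g(1)=0$, and $s(j)\to1$ as $j\to-\infty$. So there is an $s_0>0$, depending only on $D$, such that
$$s(j)\geq s_0\max(1,D^j)\quad\text{for all integers } j\notin\{0,1\}.$$
Consequently $1-K=O(1/m)$. Also, the sums of $\kappa_l$ and of $D^{l-m}\kappa_l$ over $l\notin\{m,m+1\}$ are $O(1/m)$. Since $\sum_lD^{l-m}\kappa_l=nD^{-m}$, we find that
\begin{align*}
\kappa_m+\kappa_{m+1}&=1+O(1/m),\\
\kappa_m+D\kappa_{m+1}&=nD^{-m}+O(1/m).
\end{align*}
Hence $\kappa_m=\alpha+O(1/m)$.

Put $h=\lceil2\log m\rceil$, and delete every codeword whose length differs from $m$ by more than $h$. Let $K'$ be the Kraft sum of the remaining code. Since $s(j)\geq1-1/m$ for $|j|>h$, we have
$$1-K'\leq\frac{\Delta}{1-1/m}=\Delta+O(1/m^2).$$
Apply Theorem~\ref{thm:necessary} to the remaining code, now with $M=m+h$. The argument of $J_{M-1}$ is
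$$h\kappa_m+(h-1)\kappa_{m+1}+O(h/m),$$
which equals $h-1+\alpha+O(h/m)$. By periodicity and (\ref{eq:lip}),
$$1-K'\geq J_{M-1}(\alpha)-O(h/m^2).$$
With (\ref{eq:Jasym}), this proves the lower bound.
\end{proof}

For prefix codes, $U_n$ fails to be the only point of maximum when $n$ is a power of $D$ \cite{Manickam}. The answer for fix-free codes is as follows.

\begin{thm}\label{thm:unique}
Let $D^{M-1}<n\leq D^M$, where $M\geq2$.\\
i) If $n\leq D^M-2D+3$, then $U_n$ is the only point of maximum for $\hF$.\\
ii) Otherwise the maximum of $\hF$ is $M$, and it is attained at every $P\in\Pn$ whose entries are all at least $M/(nM+1)$.
\end{thm}
\begin{proof}
i) Let $u=0^{M-1}$. List the word $u$, then the $D^M-2D+1$ words of length $M$ that neither begin nor end with $u$, and finally the word $1u1$. These form a fix-free code. The first $n$ of them have total length at most $nM$, and their lengths are not all equal. A code with $n$ words of equal length has total length at least $nM$. Hence some optimal code for $U_n$ has $l_1<l_n$. For this code the sum in (\ref{eq:cheb}) is positive unless $P=U_n$.

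ii) Consider a fix-free code with $n$ words, not all of the same length, whose total length is at most $nM$. We show that $n\leq D^M-2D+3$.

The set $S$ of codewords shorter than $M$ is nonempty. Let their lengths be $M-j_1,\ldots,M-j_r$. At most $\sum_ij_i$ codewords are longer than $M$. Among the words of length $M$, exactly $\sum_iD^{j_i}$ have a prefix in $S$. Let $e$ be the number that have a suffix in $S$ but no prefix in $S$. Then
$$D^M-n\geq e+\sum_{i=1}^r(D^{j_i}-j_i-1).$$
Every summand is at least $D-2$. A summand with $j_i\geq2$ is at least $D^2-3\geq2D-3$, so we may assume that $S\subseteq\A^{M-1}$. If $S=\{w\}$, at most one of the $D$ words $aw$, $a\in\A$, begins with $w$, and so $e\geq D-1$. If $r\geq2$, note that $S\neq\A^{M-1}$, because $n>D^{M-1}$. Sliding a window along $vw$, where $v\in\A^{M-1}\setminus S$ and $w\in S$, shows that $e\geq1$. In both cases $D^M-n\geq2D-3$.

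Thus, under the hypothesis of ii), every fix-free code with $n$ words of unequal lengths has total length at least $nM+1$. Its expected length under the given $P$ is then at least $M$. The same is true for codes with equal lengths, and the value $M$ is attained by such a code. So $\hF(P)=M$. This applies to $U_n$ as well.
\end{proof}

\section{Comparison with Huffman Codes}\label{sec:penalty}
Theorem~\ref{thm:threshold} applies to any source for which $-\log_Dp_i$ is concentrated.

\begin{thm}\label{thm:penalty}
Let $P\in\Pn$ with $n\geq 2$, and let $2\leq u\leq v$. Suppose that the entries of $P$ lying outside $[D^{-v},D^{-u}]$ add up to $\varepsilon$. Then, with an absolute implied constant,
$$\hF(P)-\hL(P)=O\Big(\frac{v-u+\log u}{u}+\varepsilon(u+\log n)\Big).$$
\end{thm}
\begin{proof}
Put $\theta=(v-u+\log u)/u$, and let $l_1,\ldots,l_n$ be the lengths of a Huffman code for $P$. The list $(l_i+1)$ has Kraft sum at most $1/2$, so it is realizable \cite{ABK,HK}. Hence $0\leq\hF(P)-\hL(P)\leq1$. We may therefore assume that $\theta$ is below a small absolute constant, which also makes $u$ large.

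Let $T$ be the set of $i$ with $D^{-v}\leq p_i\leq D^{-u}$, so that $|T|\leq D^v$. Put $h=\lceil2\log u\rceil$, $m=\lfloor u\rfloor-h$ and $M=\lceil v\rceil+h+1$. By (\ref{eq:lower}), there is an absolute constant $C_1$ such that every list in $[m,M]$ with Kraft sum at most $1-C_1\theta$ is realizable.

Form a list with the entries
$$l_i'=\min\big(\max(l_i,m),\,M-1\big),\qquad i\in T,$$
and one extra entry equal to $M$. Its Kraft sum is at most $1+D^{v-M+1}+D^{-M}\leq1+2u^{-2}$. At most $D^m$ of the $l_i$ are smaller than $m$, so
$$\sum_{i\in T}p_i(l_i'-l_i)\leq mD^{m-u}\leq1/u.$$

Call $i\in T$ \emph{cheap} if $p_i\leq2D^{-l_i'}$. Add $1$ to the cheap entries, one at a time, until the Kraft sum is at most $1-C_1\theta$. The other entries from $T$ contribute at most $1/2$ to the Kraft sum. Increasing all the cheap entries would thus bring the sum down to at most $3/4+2u^{-2}$, so the target is reached. Each step lowers the Kraft sum by at most $D^{-m}$, and it raises the expected length by at most four times the decrease. The total rise is therefore $O(\theta)$.

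Take a fix-free code with the resulting lengths, and let $w$ be the codeword for the extra entry. Remove $w$, and encode the symbols outside $T$ by distinct words $wzw$, where $z$ has the fixed length $\lceil\log_Dn\rceil$. The code remains fix-free. These symbols contribute $O(\varepsilon(u+\log n))$ to its expected length.
\end{proof}

\begin{cor}\label{cor:penalty}
Fix $D\geq 2$.\\
i) Fix $P\in\Pn$ with $n\geq2$, and let $P^N$ be the PMF of $N$ independent symbols drawn from $P$. Then, as $N\to\infty$,
$$\hF(P^N)-\hL(P^N)=O\Big(\sqrt{(\log N)/N}\Big).$$
ii) If $P$ is drawn uniformly from the simplex $\Pn$, then, as $n\to\infty$,
$$\E[\hF(P)-\hL(P)]=O\Big(\frac{\log\log n}{\log n}\Big).$$
\end{cor}
\begin{proof}
i) Let $H>0$ be the entropy of $P$ to the base $D$. Take $u=NH-A\sqrt{N\log N}$ and $v=NH+A\sqrt{N\log N}$. If the constant $A$ is large enough, Hoeffding's inequality gives $\varepsilon\leq N^{-2}$. Apply Theorem~\ref{thm:penalty} to $P^N$, which has $n^N$ entries.

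ii) Take $D^{-u}=(\log^2n)/n$ and $D^{-v}=1/(n\log^2n)$. The entries below $D^{-v}$ add up to at most $1/\log^2n$. Those above $D^{-u}$ add up to at most $D^u\sum_ip_i^2$. Since $\E\sum_ip_i^2=2/(n+1)$, we get $\E\varepsilon\leq3/\log^2n$. Now take expectations in Theorem~\ref{thm:penalty}.
\end{proof}

Note that the bound in i) is for a whole block of $N$ symbols.

\section{Concluding Remarks}
For long codewords whose lengths are within a ratio $\rho\leq 2$, a Kraft sum of $\frac12+2^{-\rho}-o(1)$ guarantees a fix-free code. We have shown that this constant is sharp when $1/(\rho-1)$ is an integer, and that its distance from $1$ is asymptotically sharp as $\rho\to1$. For the other ratios in $(1,2)$, the bounds (\ref{eq:lower}) and (\ref{eq:upper}) do not meet, and we do not know the threshold. Our results also do not prove the $3/4$ conjecture, which allows short codewords and arbitrary ratios. They do show that instantaneous decoding in both directions has a vanishing cost for the uniform source, for random sources and for long blocks of a memoryless source.

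\begin{thebibliography}{99}
\bibitem{Huffman}
D.~A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol.~40, pp.~1098--1101, 1952.

\bibitem{Hwang}
F.~K. Hwang, ``Generalized Huffman trees,'' \emph{SIAM J. Appl. Math.}, vol.~37, pp.~124--127, 1979.

\bibitem{Manickam}
S.~K. Manickam, ``Probability mass functions for which sources have the maximum minimum expected length,'' arXiv:1903.03755, 2019.

\bibitem{ABK}
R.~Ahlswede, B.~Balkenhol, and L.~Khachatrian, ``Some properties of fix-free codes,'' in \emph{Proc. 1st INTAS Int. Seminar on Coding Theory and Combinatorics}, 1996.

\bibitem{HK}
K.~Harada and K.~Kobayashi, ``A note on the fix-free code property,'' \emph{IEICE Trans. Fundamentals}, vol.~E82-A, 1999.

\bibitem{Yekhanin}
S.~Yekhanin, ``Improved upper bound for the redundancy of fix-free codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004, arXiv:cs/0408017.

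\bibitem{CZ}
S.~Congero and K.~Zeger, ``The 3/4 conjecture for fix-free codes with at most three distinct codeword lengths,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{Schnettler}
H.~Schnettler, ``On the 3/4-conjecture for fix-free codes: A survey,'' arXiv:0709.2598, 2007.

\bibitem{ZK}
S.~J. Zahabi and M.~Khosravifard, ``On the penalty of optimal fix-free codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{SWA}
S.~Schleimer, D.~S. Wilkerson, and A.~Aiken, ``Winnowing: Local algorithms for document fingerprinting,'' in \emph{Proc. ACM SIGMOD}, 2003, pp.~76--85.

\bibitem{FMMT}
R.~Feldmann, B.~Monien, P.~Mysliwietz, and S.~Tsch\"oke, ``A better upper bound on the bisection width of de Bruijn networks,'' in \emph{Proc. STACS}, 1997.

\bibitem{GKV}
A.~Gandolfi, M.~Keane, and V.~de Valk, ``Extremal two-correlations of two-valued stationary one-dependent processes,'' \emph{Probab. Theory Related Fields}, vol.~80, pp.~475--480, 1989.

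\bibitem{Shearer}
J.~B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol.~5, pp.~241--245, 1985.

\bibitem{BPR}
J.~Berstel, D.~Perrin, and C.~Reutenauer, \emph{Codes and Automata}. Cambridge University Press, 2010.
\end{thebibliography}

\end{document}
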